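\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Norcone}{\operatorname{N}}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\begin{document}
\title{Strategic Bidding under Bid Correction in Network-Constrained Demand Response: An Efficiency Dichotomy for Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network-constrained demand response is commonly analysed as a generalized Nash game, in which infeasible bids cannot be made. In the scheme of Chen, Scherpen and Monshizadeh they can: the utility company replaces them by the closest feasible bids and pays a uniform price. We analyse the game that this rule defines, under arbitrary linear network constraints. For smooth strongly convex costs, a simple bidding rule approaches approximate equilibria whose allocations solve an elastic-net problem. Our main result determines the price of anarchy as the number of aggregators grows, for quadratic costs with a common linear term and curvatures within a factor $\kappa$. For every nontrivial constraint matrix, it equals $(1+\kappa)^2/(4\kappa)$ if the constraints have the form of line limits on a tree, and it is infinite otherwise, even for identical costs. The lower bounds hold at exact Nash equilibria of markets that have an asymptotically efficient variational equilibrium. On large trees, the constant cannot be improved by any scheme that uses a bounded number of prices, gives each aggregator vanishing influence on its price, and has approximate pure equilibria. For wide enough bid ranges, a modified correction rule guarantees the same constant on every network.
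\end{abstract}

\section{Introduction}
A utility company that buys load adjustments from aggregators must respect the limits of its network, whatever the aggregators bid. Chen, Scherpen and Monshizadeh \cite{source} propose a natural way to do so. Each aggregator submits one number. If the resulting allocation violates a capacity or a line limit, the bids are projected onto the feasible set, and the market clears at a single price. This paper asks how aggregators should bid in that scheme and how efficient the result is.

The established answer uses generalized Nash games. The bidding format comes from the energy sharing game of \cite{chen2020}. A version with network constraints and regulated locational prices has a near-optimal equilibrium \cite{chen2023}. For the uniform-price version without bid bounds, \cite[Prop.~2]{companion} shows that the variational generalized Nash equilibrium (v-GNE) \cite{kulkarni} costs $1+O(1/N)$ times the optimum, where $N$ is the number of bidders. Distributed algorithms for computing a v-GNE are given in \cite{source,gadjov,bianchi}. These equilibria only exclude deviations that keep the bids feasible. Under bid correction, however, an aggregator may submit an infeasible bid on purpose and let the projection displace its competitors. Exact penalization \cite{ba} and projected solutions \cite{calderon} do not describe this situation, since in neither does a player optimize through the projection.

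The closest earlier results concern the rationing of a single good. Retailers inflate their orders when a shortage is deducted from all orders equally \cite{cachon}. Bochet, Sakai and Thomson \cite{bochet} prove for broad families of division rules that manipulation leads to the uniform rule of Sprumont \cite{sprumont}. Moulin \cite{moulin} constructs strategy-proof rationing rules on general convex sets. These works take the price as given, if there is one, and do not determine how the cost of manipulation depends on a network.

We treat the correction as part of the game. The contributions are the following.
\begin{itemize}
\item For smooth strongly convex costs and any linear constraints, we give a bidding rule that approaches profiles at which every aggregator has regret $O(N^{-1/2})$. Their allocations solve an elastic-net problem. Every approximate equilibrium is close to such a solution, provided that aggregators far outnumber buses and few of them are at buses driven to a limit (Theorems~\ref{th:steady}--\ref{th:conv}).
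\item For quadratic costs with a common linear term and curvature ratio at most $\kappa$, we find the large-market price of anarchy of every constraint matrix with a nonconstant row. It is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$ for line limits on a tree, and infinite for every matrix not of that form (Theorem~\ref{th:main}). One loop can therefore make the loss unbounded where the v-GNE predicts none.
\item For the same costs, we show that on large trees no scheme with a bounded number of prices, vanishing price impact and approximate pure equilibria has a smaller constant (Theorem~\ref{th:zonal}). We also give a correction rule that guarantees the constant on every network if the bid range is wide enough (Theorem~\ref{th:anchor}).
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:game} describe the scheme and its game. Section~\ref{sec:alg} studies the bids and Section~\ref{sec:eff} their efficiency. Section~\ref{sec:case} works out a three-bus example, and Section~\ref{sec:concl} concludes. Proofs not given in the text are in the Appendix.

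\subsection{Notation}
The all-ones vector is $\one$ and the $n$th unit vector is $e_n$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. For $\kappa\ge1$, let
\[
\Gamma(\kappa):=\frac{(1+\kappa)^2}{4\kappa}.
\]
If $a_n>0$ and $\max_na_n\le\kappa\min_na_n$, the Kantorovich inequality \cite{horn} states that $(\sum_na_nz_n^2)(\sum_nz_n^2/a_n)\le\Gamma(\kappa)\|z\|^4$.

\subsection{Operator theory}
The normal cone of a closed convex set $K$ at $\beta\in K$ is $\Norcone_K(\beta)=\{v\mid v^\top(z-\beta)\le0\ \forall z\in K\}$. We have $\beta=\proj_K(y)$ exactly when $y-\beta\in\Norcone_K(\beta)$. A map $T$ is firmly nonexpansive if $\|Ty-Ty'\|^2\le(y-y')^\top(Ty-Ty')$. Both $\proj_K$ and $\mathrm{Id}-\proj_K$ have this property. A composition $T$ of two such maps is $2/3$-averaged \cite{bauschke}, that is,
\begin{equation}\label{eq:avg}
\|Ty-Ty'\|^2+\tfrac12\|y-Ty-y'+Ty'\|^2\le\|y-y'\|^2.
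\end{equation}

\section{Problem Statement}\label{sec:problem}
The network has $B$ buses and a matrix $\Pi\in\mathbb R^{H\times B}$ of distribution factors. Aggregator $n\in\mathcal N=\{1,\dots,N\}$ is located at bus $i(n)$, and $\pi_l\in\mathbb R^N$ has entries $\Pi_{l,i(n)}$. The utility company needs a total load adjustment $r$. The set $X$ of feasible allocations is given by
\begin{equation}\label{eq:X}
\one^\top x=r,\qquad 0\le x_n\le\hat x_n,\qquad \underline f_l\le\pi_l^\top x\le\bar f_l
\end{equation}
for all $n$ and $l$. The limits $\underline f_l,\bar f_l$ include the pre-scheduled flows.

Bids lie in $\Omega=[\underline\beta,\bar\beta]^N$. The bid interval has width $w>0$ and midpoint $\beta_0$. For a constant $\alpha>0$, put
\begin{equation}\label{eq:clear}
p(\beta)=\frac{r-\one^\top\beta}{\alpha N},\qquad x(\beta)=\beta+\alpha p(\beta)\one .
\end{equation}
We assume that $K=\{\beta\in\Omega\mid x(\beta)\in X\}$ is nonempty. The scheme of \cite[Sec.~II]{source} has three steps.
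\begin{itemize}
\item The aggregators submit bids $y\in\Omega$.
\item The utility company corrects them to $\beta=\proj_K(y)$.
\item Aggregator $n$ supplies $x_n(\beta)$ at the price $p(\beta)$.
\end{itemize}

Throughout, $\hat x_n\le\bar x$, and the cost $C_n$ of aggregator $n$ is twice continuously differentiable on $[0,\bar x]$ with
\[
C_n(0)=0,\qquad 0\le C_n'\le G,\qquad 0<\mu\le C_n''\le L .
\]
This includes the costs $a_nx^2+b_nx$ of \cite{source}. The letter $c$ denotes constants that depend only on $\alpha,\underline\beta,\bar\beta,\bar x,G,\mu,L$. They never depend on $N$ or on the network. For example, $|p(\beta)|\le c$ on $\Omega$. The total cost is $W(x)=\sum_nC_n(x_n)$, and $W^*$ is its minimum over $X$.

\section{Game Formulation}\label{sec:game}
Let $(\beta,x,p)$ be the corrected bids, allocation and price produced by $y$. Aggregator $n$ minimizes $J_n(y)=C_n(x_n)-px_n$ over $y_n\in[\underline\beta,\bar\beta]$. This defines an ordinary game $\mathcal G$. The \emph{regret} of $n$ is
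\[
R_n=J_n(y)-\inf_{y_n'}J_n(y_n',y_{-n}).
\]
We call $y$ an \emph{$\varepsilon$-equilibrium} if $\frac1N\sum_nR_n\le\varepsilon$. The $0$-equilibria are the pure Nash equilibria.

By contrast, the v-GNE studied in \cite{source} is a point $\beta\in K$ with $-F(\beta)\in\Norcone_K(\beta)$, where $F$ is the pseudo-gradient of the uncorrected payoffs:
\begin{equation}\label{eq:F}
F_n(\beta)=\frac{N-1}{N}\Big(C_n'(x_n)+\frac{x_n}{\alpha(N-1)}-p\Big).
\end{equation}

We need two facts about unilateral deviations in $\mathcal G$. The first is that they barely move the price. Define the \emph{fixed-price regret} $\tilde R_n$ as the supremum of
\[
p(x_n'-x_n)-C_n(x_n')+C_n(x_n)
\]
over the allocations $x_n'$ that $n$ can obtain by changing its bid.

\begin{lemma}\label{lem:impact}
Let $y$ and $y'=y+\delta e_n$ lie in $\Omega$, let primes denote the outcome of $y'$, and put $\Delta=\beta'-\beta$. Then $\|\Delta\|^2\le\delta\Delta_n$ and
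\[
|x_n'-x_n-\Delta_n|=\alpha|p'-p|\le w/\sqrt N .
\]
Consequently $|R_n-\tilde R_n|\le c/\sqrt N$.
\end{lemma}
\begin{proof}
The first inequality is firm nonexpansiveness, and it gives $\|\Delta\|\le w$. The rest follows from $\alpha(p'-p)=-\one^\top\Delta/N$ and $0\le x_n'\le\bar x$.
\end{proof}

The second fact is that an aggregator can force a feasible transfer if it can exaggerate more than its counterparts do. The exaggeration of aggregator $m$ is $y_m-\beta_m$.

\begin{lemma}\label{lem:exchange}
Let $(\sigma,y_n')$ be $(1,\bar\beta)$ or $(-1,\underline\beta)$, let $\theta$ be a probability vector with $\theta_n=0$, and let $0<s\le g\le w$. Suppose that
\begin{align}
&\beta+s\sigma(e_n-\theta)\in K,\label{eq:ex1}\\
&\sigma\big(y_n'-\beta_n-\theta^\top(y-\beta)\big)\ge g,\label{eq:ex2}\\
&\sigma\big(p-C_n'(x_n)\big)\ge\mu g.\label{eq:ex3}
\end{align}
Then $sg^2\le c(R_n+N^{-1/2})$.
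\end{lemma}

\section{Algorithm Design}\label{sec:alg}
\subsection{Algorithm description}
At a price $q$, aggregator $n$ would like to supply
\[
S_n(q)=\argmax_{0\le z\le\hat x_n}\ \big(qz-C_n(z)\big).
\]
This function is Lipschitz. In Algorithm~\ref{alg}, each aggregator averages past prices and moves its bid according to its shortfall. The algorithm uses the clearing results of the utility company as feedback. The aggregators exchange no messages and need no network data or multipliers.

\begin{algorithm}
\caption{Bidding under correction}\label{alg}
\textbf{Initialization:} any $y^0\in\Omega$.\par
\textbf{Round $k=0,1,\dots$:} aggregator $n$ submits $y_n^k$, observes $x_n^k$ and $p^k$, and sets
\begin{align*}
q^k&=(p^0+\dots+p^k)/(k+1),\\
y_n^{k+1}&=\proj_{[\underline\beta,\bar\beta]}\big[y_n^k+S_n(q^k)-x_n^k+\alpha(p^k-q^k)\big].
\end{align*}
\end{algorithm}

\subsection{Steady-state analysis}
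A profile $y\in\Omega$ is a \emph{steady state} if the update with $q=p$ leaves it unchanged. This means that, for all $n$,
\begin{equation}\label{eq:bang}
x_n<S_n(p)\Rightarrow y_n=\bar\beta,\quad x_n>S_n(p)\Rightarrow y_n=\underline\beta .
\end{equation}
Let $X_p=\{z\in X\mid z-\alpha p\one\in\Omega\}$ be the set of allocations available at price $p$. When it is nonempty, define
\begin{equation}\label{eq:net}
\xi(p)=\argmin_{z\in X_p}\ \|z\|^2+w\|z-S(p)\|_1 .
\end{equation}
An objective of this form is called an elastic net \cite{zou}.

\begin{theorem}\label{th:steady}
At every steady state, $x=\xi(p)$ and $R_n\le c/\sqrt N$ for all $n$.
\end{theorem}

The costs enter \eqref{eq:net} only through the preferred quantities $S_n(p)$. How much it costs an aggregator to depart from that quantity plays no role.

There is a converse. The individual limits in $X_p$ are $\underline h\le z_n\le\bar h_n$, where
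\[
\underline h=\max\{0,\underline\beta+\alpha p\},\qquad \bar h_n=\min\{\hat x_n,\bar\beta+\alpha p\}.
\]
Call a bus \emph{$g$-flexible} if it has an aggregator with $x_m\ge\underline h+2g$ and an aggregator with $x_n\le\bar h_n-g$.

\begin{theorem}\label{th:converse}
Consider an $\varepsilon$-equilibrium and $g\in(0,w]$. Let $\zeta$ be the fraction of aggregators whose bus is not $g$-flexible. Then
\[
\frac1N\|x-\xi(p)\|^2\le c\Big(g+\frac{\varepsilon+N^{-1/2}}{g^3}+\frac BN+\zeta\Big).
\]
\end{theorem}

\subsection{Convergence analysis}
The next result needs neither monotonicity of $F$ nor similarity of the costs.

\begin{theorem}\label{th:conv}
Every limit point of the bids generated by Algorithm~\ref{alg} is a steady state. In particular, $\mathcal G$ has a $c/\sqrt N$-equilibrium.
\end{theorem}

\section{Efficiency Analysis}\label{sec:eff}
\subsection{Radial constraints}
A row of $\Pi$ with exactly two distinct values splits the buses into two parts. Two splits \emph{cross} if each part of one meets each part of the other. We call $\Pi$ \emph{radial} if every row has at most two values and no two splits cross.

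For DC power flow on a connected simple graph, with positive susceptances and one row per line, $\Pi$ is radial exactly when the graph is a tree. On a tree, the rows split the buses along the lines, and these splits do not cross. Now let the line $(i,j)$ lie on a cycle. Its row has different values at $i$ and $j$ and is harmonic at all other buses. Along the rest of the cycle, some bus other than $i,j$ has a neighbour with a different value. If there were only two values, this would contradict harmonicity.

Voltage limits can also destroy radiality. In the linearized DistFlow model \cite{baran}, the voltage of a bus three or more lines from the substation has at least three distinct sensitivities.

The following bound is uniform over all radial matrices, however many lines they have.

\begin{theorem}\label{th:radial}
Let $\Pi$ be radial, and suppose that $C_m'\le\kappa C_n'$ on $[0,\bar x]$ for all $m,n$. Then every $\varepsilon$-equilibrium satisfies
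\[
W(x)\le\kappa W^*+cN(\varepsilon+N^{-1/2})^{1/4}.
\]
If $C_n(z)=a_nz^2+bz$ and $\max_na_n\le\kappa\min_na_n$, then $\kappa W^*$ can be replaced by $\Gamma(\kappa)W^*$.
\end{theorem}

\subsection{The dichotomy}
A \emph{market sequence} for $(\Pi,\kappa)$ is a sequence of markets with matrix $\Pi$, with $N\to\infty$, and with $r/N$ bounded away from zero. The parameters $\alpha,\underline\beta,\bar\beta,\bar x$ and numbers $a>0$, $b\ge0$ are fixed along the sequence, and
\[
C_n(z)=a_nz^2+bz,\qquad a\le a_n\le\kappa a .
\]
Locations, capacities and limits are otherwise arbitrary. The \emph{large-market price of anarchy} $\PoA(\Pi,\kappa)$ is the supremum of $\limsup W(x)/W^*$ over market sequences and $\varepsilon_N$-equilibria with $\varepsilon_N\to0$. Such equilibria exist by Theorem~\ref{th:conv}.

For the lower bounds we construct exact equilibria.

\begin{lemma}\label{lem:construct}
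Fix finitely many groups, where group $j$ consists of $kN_j$ aggregators at one bus with cost $a_jz^2$, $a_j\in[1,\kappa]$. Let $\mathcal L_0$ be a nonempty set of rows such that $\one$ and the $\pi_l$, $l\in\mathcal L_0$, are linearly independent. Let $\pi$ be the mean of these $\pi_l$. Call an aggregator \emph{forced} if its entry of $\pi$ is maximal, and \emph{free} otherwise. Fix $\alpha,p>0$, $u>p/2$ and a common capacity $\bar x>u$. There is a bid interval, as wide as desired, such that for all large $k$ and suitable $r$ and limits the following hold.
\begin{enumerate}
\item[(i)] $\mathcal G$ has a pure Nash equilibrium with price $p$ in which forced aggregators supply $u$ and each free aggregator $n$ supplies $p/(2a_n)+O(1/k)$.
\item[(ii)] The lower limits of the rows in $\mathcal L_0$ are tight at this allocation. All other limits on rows are redundant.
\item[(iii)] Some v-GNE has cost at most $\big(1+\frac1{2\alpha(N-1)}\big)W^*$.
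\end{enumerate}
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\kappa\ge1$ and let $\Pi$ have a nonconstant row. Then
\[
\PoA(\Pi,\kappa)=
\begin{cases}
\dfrac{(1+\kappa)^2}{4\kappa}&\text{if $\Pi$ is radial},\\[6pt]
\infty&\text{otherwise}.
\end{cases}
\]
Both values are approached by pure Nash equilibria of markets that have a v-GNE of cost $(1+O(1/N))W^*$.
\end{theorem}
\begin{proof}
Let $\Pi$ be radial. Since $W^*\ge ar^2/N$, Theorem~\ref{th:radial} gives $\PoA\le\Gamma(\kappa)$. For the reverse inequality, take a nonconstant row and two buses where it differs. At the bus with the larger value, place $k$ aggregators with $a_n=1$ and $k$ with $a_n=\kappa$. At the other, place $k$ with $a_n=1$. Apply Lemma~\ref{lem:construct} with $u=1$, $\bar x=2$ and $p=2\delta$, where $0<\delta<1$. It is feasible to give the two forced groups $2\kappa/(1+\kappa)$ and $2/(1+\kappa)$ per aggregator instead of $1$. Hence
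\[
\liminf_{k\to\infty}\frac{W(x)}{W^*}\ge\frac{1+\kappa+\delta^2}{4\kappa/(1+\kappa)+\delta^2},
\]
which tends to $\Gamma(\kappa)$ as $\delta\to0$.

Now let $\Pi$ be non-radial. Because $\one^\top x=r$, adding a constant to a row or scaling it positively only changes its limits. If a row has at least three values, normalize three of them to $1,\varphi,0$ with $0<\varphi<1$, and let $\mathcal L_0$ consist of this row. Otherwise two rows cross. Normalize them to values in $\{0,1\}$, let $\mathcal L_0$ consist of both, and choose four buses with values $(1,1),(1,0),(0,1),(0,0)$. Then $\pi$ has the values $1,\varphi,0$ with $\varphi=1/2$.

Let $M>1/\varphi$ be an even integer. Place $k$ aggregators at value $1$, $Mk$ at value $\varphi$ and $Mk$ at value $0$, all with cost $z^2$. In the crossing case, divide the middle group equally between its two buses. Apply Lemma~\ref{lem:construct} with $p=2$, $u=\varphi M$ and $\bar x=u+3$. As $k\to\infty$,
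\[
r=(2+\varphi)Mk+O(1),\qquad \underline f_l=2\varphi Mk+O(1)
\]
for $l\in\mathcal L_0$. Dividing all of $r$ equally over the middle group gives each row in $\mathcal L_0$ the value $\varphi r$. For large $k$ this exceeds $\underline f_l$, and each share is below $3$. Thus $W^*\le9Mk$, while $W(x)\ge k\varphi^2M^2$. The ratio is at least $\varphi^2M/9$, and $M$ is arbitrary.

The statement about the v-GNE is Lemma~\ref{lem:construct}(iii).
\end{proof}

These examples can be written in the form used in \cite{source}, with symmetric line capacities and $b>0$. The rows in $\mathcal L_0$ are linearly independent, so pre-scheduled loads can centre their intervals. Adding $b$ to the price and subtracting $\alpha b$ from all bids and bid bounds gives examples with $b>0$, and a small $b$ changes the ratios little.

\subsection{Other schemes}
On large trees, a different correction rule or richer bids cannot lower the constant as long as there are few prices and no aggregator can move its own. To state this, define a \emph{$Z$-price scheme} as follows. Given all market data except the costs, it specifies arbitrary message sets and maps each message profile to an allocation $x\in X$ and prices $p_1,\dots,p_N$ with at most $Z$ distinct values. Aggregator $n$ is paid $p_nx_n$. Regrets and the price of anarchy are defined as before.

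The scheme is \emph{competitive} if two conditions hold along every market sequence. First, the largest change in $p_n$ that any aggregator $n$ can cause alone tends to zero. Second, pure $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ exist. By Lemma~\ref{lem:impact} and Theorem~\ref{th:conv}, the scheme of Section~\ref{sec:problem} is competitive with $Z=1$.

\begin{theorem}\label{th:zonal}
On any tree with $B$ buses and a limit on every line, every competitive $Z$-price scheme has large-market price of anarchy at least $(1-Z/B)\,\Gamma(\kappa)$.
\end{theorem}

The infinite value in Theorem~\ref{th:main}, on the other hand, can be avoided. Let $\omega=\proj_X(0)$ be the feasible allocation of least norm, which does not depend on the costs. Given bids $y$, the \emph{anchored correction} sets the price to $p(y)$. It selects the allocation closest to $x(y)$ among those $z\in X$ for which every $z_n$ lies between $\omega_n$ and $x_n(y)$. Feasible bids are cleared exactly as before. The idea of guaranteeing each agent a benchmark allocation is taken from \cite{moulin}.

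\begin{theorem}\label{th:anchor}
Let $\Pi$ be arbitrary, $\underline\beta\le-\alpha G$ and $\bar\beta\ge\bar x$. Under the anchored correction, a mixed Nash equilibrium exists. Every profile of independent, possibly deterministic, bids with mean regret at most $\varepsilon$ satisfies
\[
\mathbb E\,W(x)\le W(\omega)+N\varepsilon+c\sqrt N .
\]
If $C_n(z)=a_nz^2+bz$ and $\max_na_n\le\kappa\min_na_n$, then $W(\omega)\le\Gamma(\kappa)W^*$.
\end{theorem}

Here regrets are computed from expected payoffs.

\section{Case Study}\label{sec:case}
Consider three buses in a triangle with equal reactances and one congested line. Its normalized distribution factors are $(1,\frac12,0)$. The buses host $k$, $Mk$ and $Mk$ aggregators, all with cost $z^2$, as in the proof of Theorem~\ref{th:main}. As $k\to\infty$, we have $r/k\to5M/2$ and $\underline f/k\to M$. With identical costs, the v-GNE constructed in Lemma~\ref{lem:construct} is exactly optimal. Its allocation is an affine function of the distribution factor, determined by these two constraints. Table~\ref{tab} lists the limits.

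\begin{table}[ht]
\caption{Supply per aggregator and total cost as $k\to\infty$}\label{tab}
\centering
\begin{tabular}{rlrrrr}
\toprule
$M$&Solution&Bus 1&Bus 2&Bus 3&$W/k$\\
\midrule
20&v-GNE&2.80&1.72&0.64&75.2\\
20&Nash equilibrium of $\mathcal G$&10&1&1&140\\
200&v-GNE&3.41&1.97&0.52&838\\
200&Nash equilibrium of $\mathcal G$&100&1&1&10400\\
\bottomrule
\end{tabular}
\end{table}

The cost ratios are $1.86$ and $12.4$. The aggregators at bus 2 lower their bids until they supply only what they want. Those at bus 1 are corrected more strongly, reach the lowest admissible bid, and must provide all the additional relief. This concentration is the effect of the $\ell_1$ term in \eqref{eq:net}. Under the anchored correction with a wide bid interval, the ratio tends to $\Gamma(1)=1$ at every equilibrium.

\section{Conclusion}\label{sec:concl}
When network limits are enforced by projecting the bids, the efficiency of the v-GNE does not carry over to the market. For quadratic costs with a common linear term, the large-market price of anarchy is the Kantorovich constant under nontrivial radial constraints and infinite under all other linear constraints. On large trees the constant is the best possible for competitive schemes with boundedly many prices, and anchoring the correction restores it on every network when the bid range is wide. We have not optimized the error rates, and we do not claim that exact pure equilibria exist in every market. Markets with several coupled periods remain to be studied.

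\appendix

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $n$ deviate to $y_n'=y_n+\delta$, let $\Delta$ be as in Lemma~\ref{lem:impact}, and put $D=\sigma(e_n-\theta)$. By \eqref{eq:ex1} and the projection inequality,
\[
(y'-\beta-\Delta)^\top(sD-\Delta)\le0 .
\]
By \eqref{eq:ex2}, $(y'-\beta)^\top D\ge g$. Since $(y-\beta)^\top\Delta\le0$, we have $(y'-\beta)^\top\Delta\le\delta\Delta_n\le w\sigma\Delta_n$. Also $s\Delta^\top D-\|\Delta\|^2\le s^2\|D\|^2/4\le s^2/2$. Together these give $sg\le w\sigma\Delta_n+s^2/2$, so $\sigma\Delta_n\ge sg/(2w)$.

The allocation of $n$ is continuous in its bid. By Lemma~\ref{lem:impact} and $\mu\le L$, it can therefore obtain $x_n+\sigma d$, where
\[
d=\max\Big\{0,\frac{\mu sg}{2Lw}-\frac w{\sqrt N}\Big\}\le\frac{\mu g}L .
\]
By \eqref{eq:ex3},
\[
\tilde R_n\ge\mu gd-\frac{Ld^2}2\ge\frac{\mu gd}2\ge\frac{\mu^2sg^2}{4Lw}-\frac{\mu w^2}{2\sqrt N}.
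\]
Lemma~\ref{lem:impact} converts this into the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steady}]
Put $\tau(q)=S(q)-\alpha q\one$ and
\[
T_q(y)=\proj_\Omega\big(y-\proj_K(y)+\tau(q)\big),
\]
so that Algorithm~\ref{alg} reads $y^{k+1}=T_{q^k}(y^k)$. Suppose that $y=T_q(y)$ and $\beta=\proj_K(y)$. Then $y_n=\bar\beta$ if $\beta_n<\tau_n(q)$, and $y_n=\underline\beta$ if $\beta_n>\tau_n(q)$. Hence $-2(y-\beta_0\one)$ is a subgradient of $w\|\cdot-\tau(q)\|_1$ at $\beta$. Since $y-\beta\in\Norcone_K(\beta)$, it follows that
\begin{equation}\label{eq:netK}
\beta=\argmin_{\beta'\in K}\ \|\beta'-\beta_0\one\|^2+w\|\beta'-\tau(q)\|_1 .
\end{equation}
At a steady state $q=p$. For $\beta'=z-\alpha p\one$ with $z\in X_p$, the objectives of \eqref{eq:netK} and \eqref{eq:net} differ by a constant, because $\one^\top z=r$. Thus $x=\xi(p)$.

If $x_n=S_n(p)$, then $\tilde R_n=0$. If $x_n<S_n(p)$, then $y_n=\bar\beta$, and by Lemma~\ref{lem:impact} every deviation gives $x_n'\le x_n+w/\sqrt N$. The function $pz-C_n(z)$ is increasing on $[0,S_n(p)]$ and $c$-Lipschitz, so $\tilde R_n\le c/\sqrt N$. The case $x_n>S_n(p)$ is symmetric. Now apply Lemma~\ref{lem:impact}.
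\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
The point $x$ is the projection of $y+\alpha p\one$ onto the polyhedron $X_p$. Its optimality conditions give $y-\beta=\nu+\chi$. Here $\chi_n$ is normal to $[\underline h,\bar h_n]$ at $x_n$, the vector $\nu$ is constant on each bus, and $\nu^\top(z-x)\le0$ for all $z\in X_p$. Put $v=\beta+\nu=y-\chi$, and let $t_n$ be the projection of $S_n(p)$ onto $[\underline h,\bar h_n]$. Replacing $S(p)$ by $t$ changes the objective of \eqref{eq:net} by a constant.

Let $z=\xi(p)$ and $d=z-x$. Comparing the objective at $z$ and $x$, and using $\one^\top d=0$ and $\nu^\top d\le0$, we get $\|d\|^2\le\sum_nA_n$ with
\[
A_n=-2(v_n-\beta_0)d_n-w\big(|z_n-t_n|-|x_n-t_n|\big).
\]
Call $n$ \emph{low} if $t_n\ge x_n+g$ and $v_n<\bar\beta-g$. Call it \emph{high} if $t_n\le x_n-g$ and $v_n>\underline\beta+g$.

Let $d_n>0$. Then $x_n<\bar h_n$, so $v_n\ge\underline\beta$ and $A_n\le2wd_n\le2w^2$. If $t_n<x_n+g$, then $|z_n-t_n|-|x_n-t_n|\ge d_n-2g$, so $A_n\le2wg$. If $v_n\ge\bar\beta-g$, then $A_n\le2gd_n\le2wg$. The case $d_n<0$ is symmetric. Thus $A_n\le2w^2$ always, and $A_n\le2wg$ unless $n$ is low or high.

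It remains to count these aggregators. By strong convexity, a low aggregator satisfies \eqref{eq:ex3} with $\sigma=1$ and a high one with $\sigma=-1$. At a $g$-flexible bus we apply Lemma~\ref{lem:exchange} with $s=g$ and $\theta=e_m$, where $m$ is at the same bus. Then \eqref{eq:ex1} only requires that both aggregators stay within their individual limits.

For low aggregators, suppose first that the bus has an $m$ with $\underline h+g\le x_m<\bar h_m$, and fix it. Then $\chi_m=0$, so for each low $n\ne m$ the left side of \eqref{eq:ex2} is $\bar\beta-v_n>g$. If there is no such $m$, every low $n$ has $x_n<\underline h+g$. Take $m$ with $x_m\ge\underline h+2g$. The left side of \eqref{eq:ex2} is then at least $x_m-x_n\ge g$.

For high aggregators, fix $m$ with $x_m\le\bar h_m-g$, and let $n\ne m$ be high. If $x_m>\underline h$, then $\chi_m=0$ and the left side of \eqref{eq:ex2} is $v_n-\underline\beta>g$. If $x_m=\underline h$, it is at least $x_n-x_m\ge g$.

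So, with at most two exceptions per bus, each low or high aggregator at a $g$-flexible bus has $g^3\le c(R_n+N^{-1/2})$. The total number of low or high aggregators is therefore at most $\zeta N+2B+cN(\varepsilon+N^{-1/2})/g^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The map $T_q$ is a composition of two firmly nonexpansive maps, and it has a fixed point in $\Omega$ by Brouwer's theorem. The steps $\|T_q^{j+1}y-T_q^jy\|$ are nonincreasing in $j$. Summing \eqref{eq:avg} gives, for all $q$ and $y\in\Omega$,
\[
\|T_q^{j+1}y-T_q^jy\|^2\le2Nw^2/(j+1).
\]
Prices are bounded, so $q^{k+1}-q^k\to0$. As $\tau$ is Lipschitz, $y^k-T_{q^k}^j(y^{k-j})\to0$ for each fixed $j$. Letting $k\to\infty$ and then $j\to\infty$ shows that $T_{q^k}(y^k)-y^k\to0$. Every limit point $(y,q)$ of $(y^k,q^k)$ therefore satisfies $y=T_q(y)$.

Let $P(q)$ be the price of the unique minimizer in \eqref{eq:netK}. It is continuous in $q$. By compactness, $p^k-P(q^k)\to0$, and hence
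\[
q^{k+1}-q^k=\frac{P(q^k)-q^k+o(1)}{k+2}.
\]
Suppose that $P(q)>q$ at a limit point. Then there are an interval $U$ around $q$ and $\gamma>0$ such that $q^{k+1}-q^k\ge\gamma/(k+2)$ whenever $k$ is large and $q^k\in U$. The sequence must leave $U$ to the right. Its steps tend to zero and point to the right inside $U$, so it never again comes near $q$, a contradiction. The case $P(q)<q$ is symmetric. Hence $q=P(q)=p(\proj_Ky)$, and $y$ is a steady state. Limit points exist by compactness, so Theorem~\ref{th:steady} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:radial}]
Let $z\in X$ be optimal. Call $m$ a donor if $z_m<x_m$, and $n$ a receiver if $z_n>x_n$.

\emph{Step 1: transfers.} Given $\one^\top x=r$, each nonconstant row bounds the total allocation on the side of its split that does not contain bus 1. As no splits cross, the corresponding sets of aggregators are pairwise nested or disjoint. With $\mathcal N$ and the singletons, they form a tree under inclusion. Send the amount $\sum_{n\in V}(z_n-x_n)$ into each set $V$ from its parent. This flow decomposes into paths from donors to receivers, each following the direction of the flow on every edge. Thus
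\[
z-x=\sum_{m,n}d_{mn}(e_n-e_m),\qquad d_{mn}\ge0 .
\]
If each $d_{mn}$ is replaced by any number in $[0,d_{mn}]$, every constrained total stays between its values at $x$ and $z$. All such partial transfers therefore keep $x$ in $X$.

\emph{Step 2: wasteful transfers are rare.} Let $0<g\le\min\{w,\bar x\}$. Call a donor--receiver pair $(m,n)$ \emph{bad} if
\[
x_m-x_n\ge g\quad\text{and}\quad C_m'(x_m)-C_n'(x_n)\ge2\mu g .
\]
In a bad pair, $p-C_n'(x_n)\ge\mu g$ or $C_m'(x_m)-p\ge\mu g$. Assign the pair to $n$ in the first case and to $m$ otherwise.

Let $n$ be a receiver whose assigned pairs carry a total $D_n>0$, so that $D_n\le\bar x$. Put $\theta_m=d_{mn}/D_n$ on these pairs and $s=gD_n/\bar x\le\min\{g,D_n\}$. By Step 1, $x+s(e_n-\theta)\in X$. The corresponding bids remain in $\Omega$, because $\beta_m-\beta_n=x_m-x_n\ge s$ on these pairs. This gives \eqref{eq:ex1}. Since $y_m\le\bar\beta$, the left side of \eqref{eq:ex2} with $\sigma=1$ is at least $\sum_m\theta_m(\beta_m-\beta_n)\ge g$. Lemma~\ref{lem:exchange} yields $D_n\le c(R_n+N^{-1/2})/g^3$. Donors are treated in the same way with $\sigma=-1$. So bad pairs carry at most $cN(\varepsilon+N^{-1/2})/g^3$ in total.

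For a pair that is not bad, $C_m'(x_m)-\kappa C_n'(x_n)\le2Lg$. Indeed, if $x_m<x_n+g$, then $C_m'(x_m)\le C_m'(x_n)+Lg\le\kappa C_n'(x_n)+Lg$, and otherwise $C_m'(x_m)<C_n'(x_n)+2\mu g$. For a bad pair the same difference is at most $G$. Taking $g=(\varepsilon+N^{-1/2})^{1/4}$, we obtain
\begin{equation}\label{eq:pairs}
\sum_{m,n}d_{mn}\big(C_m'(x_m)-\kappa C_n'(x_n)\big)\le cNg .
\end{equation}
If this $g$ exceeds $\min\{w,\bar x\}$, the theorem follows directly from $W(x)\le NG\bar x$.

\emph{Step 3: costs.} By convexity and $C_n\ge0$, the difference $\kappa C_n(z_n)-C_n(x_n)$ is at least $\kappa C_n'(x_n)(z_n-x_n)$ and also at least $C_n'(x_n)(z_n-x_n)$. Use the first bound for receivers and the second for all others. Summing and applying \eqref{eq:pairs} proves the first claim.

For quadratic costs with a common $b$, the derivation of \eqref{eq:pairs} also applies with $2a_nx_n$ in place of $C_n'(x_n)$, since $b$ cancels in the definition of a bad pair. Both $\rho=\frac{\kappa+1}2$ and $\rho=\frac{\kappa+1}{2\kappa}$ satisfy $\rho^2=\Gamma(\kappa)(2\rho-1)$. For either value, completing the square gives
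\[
\Gamma(\kappa)a_nz_n^2-a_nx_n^2\ge2\rho\,a_nx_n(z_n-x_n).
\]
Use the first value for receivers and the second for all others. By \eqref{eq:pairs}, $\sum_na_nx_n^2\le\Gamma(\kappa)\sum_na_nz_n^2+cNg$. Adding $br\le\Gamma(\kappa)br$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
Let $Q$ be the orthogonal projector onto the span of $\one$ and the $\pi_l$, $l\in\mathcal L_0$. The Gram matrix of these vectors is $k$ times a fixed invertible matrix. So $Qe_n$ is a combination of them with coefficients $O(1/k)$. Put $\gamma_n=1-Q_{nn}$. Set $x_n=u$ for forced $n$, and define $x_n$ for free $n$ by
\begin{equation}\label{eq:foc}
\gamma_n(p-2a_nx_n)=x_n/(\alpha N).
\end{equation}
Let $r=\one^\top x$ and $\underline f_l=\pi_l^\top x$ for $l\in\mathcal L_0$. Choose the other limits on rows so that they hold on all of $[0,\bar x]^N$. This gives (ii).

Let $\bar\pi$ be the average entry of $\pi$, which does not depend on $k$. Put
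\[
y=x-\alpha p\one-\lambda(\pi-\bar\pi\one),
\]
and let $\underline\beta$ be the common bid of the forced aggregators. Fix $\lambda>0$ so large that all free bids exceed $\underline\beta$ and
\[
\underline\beta\le-\alpha p-1-(2\alpha\kappa+1)\bar x .
\]
Fix $\bar\beta$ larger than $\bar x+1$ and all bids. These choices are independent of $k$. We have $p(y)=p$ and $\proj_X(y)=x$.

Consider $y'=y+\delta e_n\in\Omega$. Its projection onto $X+\mathbb R\one\supseteq K$ is $\proj_X(y')-\alpha p(y')\one$. For $N\ge w$ this point lies in $\Omega$, so it equals $\proj_K(y')$. The outcome of $y'$ is therefore
\[
x'=\proj_X(y'),\qquad p'=p-\delta/(\alpha N).
\]
If $n$ is forced, then $\delta\ge0$, so $x_n'\ge u$ and $p'\le p$. Since $2a_nu>p$, the deviation is not profitable.

If $n$ is free, let $\delta'$ be the number closest to $\delta$ with $x_n+\gamma_n\delta'\in[0,\bar x]$. We claim that $x'=x+\delta'(I-Q)e_n$ for large $k$. This point preserves the balance and the rows in $\mathcal L_0$, and the other aggregators move by $O(1/k)$, so it lies in $X$. Its difference from $y'$ is
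\[
(y-x)+\delta'Qe_n+(\delta-\delta')e_n .
\]
The coefficients of the $\pi_l$ in this vector remain negative for large $k$, and the last term is normal to the capacity constraint of $n$. So the vector is normal to $X$, which proves the claim. The profit of $n$ is at most
\[
\Big(p-\frac{\delta'}{\alpha N}\Big)(x_n+\gamma_n\delta')-a_n(x_n+\gamma_n\delta')^2,
\]
because $\delta>\delta'$ only lowers the price and $\delta<\delta'$ implies $x_n'=0$. This expression is concave in $\delta'$, and by \eqref{eq:foc} it is maximal at $0$. This proves (i).

For (iii) we follow \cite[Lemma~2]{companion}. Let $x^\circ$ minimize $\sum_n\big(a_n+\frac1{2\alpha(N-1)}\big)z_n^2$ over $X$, and let $p^\circ$ be the average entry of the gradient at $x^\circ$. Then $0\le\alpha p^\circ\le(2\alpha\kappa+1)\bar x$, so $\beta^\circ=x^\circ-\alpha p^\circ\one\in K$. By \eqref{eq:F}, $\one^\top F(\beta^\circ)=0$ and $-F(\beta^\circ)\in\Norcone_X(x^\circ)$. Hence $\beta^\circ$ is a v-GNE. The cost bound follows from the optimality of $x^\circ$ and $a_n\ge1$.
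\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zonal}]
As in the monotonicity argument of Maskin \cite{maskin}, we change the costs without disturbing an equilibrium. Assume $Z<B$, put $\bar\kappa=(1+\kappa)/2$, and fix an integer $M\ge16\kappa\bar\kappa$. Place $N_i=2kM^{2(B-i)}$ aggregators with capacity $2M^B$ at bus $i$, and put $u_i=M^i$. Then $E=N_iu_i^2$ does not depend on $i$. Let $r=\sum_iN_iu_i$. Choose line limits that allow the bus totals $N_iu_i$ and force each total to be at least $(1-1/M)N_iu_i$.

Give every aggregator the cost $z^2$, and take $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ as $k\to\infty$. Call $n$ \emph{sensitive} if $p_n/(2\kappa)<x_n<2p_n$. We claim that raising $a_n$ to $\kappa$ multiplies the fixed-price regret of an insensitive aggregator by at most $2\kappa$. Its gain from moving to $x_n'$ is $(x_n'-x_n)(p_n-a_ns)$, where $s=x_n+x_n'$. For an upward move, the gain decreases with $a_n$. For a downward move with $x_n\le p_n/(2\kappa)$, the new gain is nonpositive. For a downward move with $x_n\ge2p_n$, we have $\kappa s-p_n\le2\kappa(s-p_n)$. This proves the claim. Since price impact vanishes, the same messages still have vanishing mean regret after any insensitive aggregators are given the cost $\kappa z^2$.

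At bus $i$, give that cost to the $N_i/2$ insensitive aggregators with the largest allocations, or to all insensitive ones if there are fewer. Summing over the insensitive aggregators of the bus, we then have $\sum a_nx_n^2\ge\bar\kappa\sum x_n^2$.

For each of the at most $Z$ prices $p$, the interval $(p/(4\kappa\bar\kappa),4p)$ contains at most one $u_i$. So at least $B-Z$ buses have $u_i$ in none of these intervals. At such a bus, a sensitive aggregator has $x_n\le u_i/2$ or $x_n\ge2\bar\kappa u_i$. In both cases $x_n^2\ge\bar\kappa(2u_ix_n-u_i^2)$. For insensitive aggregators, $\bar\kappa x_n^2$ satisfies the same lower bound. The cost at this bus is therefore at least $(1-2/M)\bar\kappa E$.

On the other hand, at least half of the aggregators at each bus have $a_n=1$. Give $2\kappa u_i/(1+\kappa)$ to $N_i/2$ of them and $2u_i/(1+\kappa)$ to the others. This is feasible and shows that $W^*\le2\kappa BE/(1+\kappa)$. Hence
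\[
W(x)/W^*\ge(1-Z/B)(1-2/M)\Gamma(\kappa),
\]
and $M$ can be arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anchor}]
The anchored correction projects onto a polytope that contains $\omega$, has a fixed constraint matrix, and has right-hand sides continuous in $y$. By Hoffman's bound \cite{hoffman}, this polytope is continuous in the Hausdorff metric, so the payoffs are continuous. A game with compact strategy intervals and continuous payoffs has a mixed equilibrium \cite{glicksberg}.

Let the bids be independent, and put $\bar p=\mathbb E\,p(y)$. Let $n$ deviate to $y_n'=\proj_{[\underline\beta,\bar\beta]}(\omega_n-\alpha\bar p)$, and put $t_n=y_n'+\alpha\bar p$. Independence gives $\mathbb E|p'-\bar p|\le c/\sqrt N$.

If $t_n<\omega_n$, then $\omega_n-\alpha\bar p>\bar\beta\ge\bar x$, so $\bar p<0$. If $t_n>\omega_n$, then $\omega_n-\alpha\bar p<\underline\beta\le-\alpha G$, so $\bar p>G$. In all cases, every $z\in[0,\bar x]$ between $\omega_n$ and $t_n$ satisfies
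\[
C_n(z)-\bar pz\le C_n(\omega_n)-\bar p\,\omega_n .
\]
The new allocation of $n$ lies between $\omega_n$ and $t_n+\alpha(p'-\bar p)$, so it is within $\alpha|p'-\bar p|$ of such a $z$. Therefore
\[
\mathbb E\,J_n(y)\le R_n+C_n(\omega_n)-\bar p\,\omega_n+c/\sqrt N .
\]
Sum over $n$. The payments on both sides equal $\bar pr$ and cancel, which proves the first bound.

Finally, every $z\in X$ satisfies $\omega^\top z\ge\|\omega\|^2$. By the Cauchy--Schwarz inequality, $\|\omega\|^4\le(\sum_na_nz_n^2)(\sum_n\omega_n^2/a_n)$. The Kantorovich inequality then gives $\sum_na_n\omega_n^2\le\Gamma(\kappa)\sum_na_nz_n^2$. Adding $br\le\Gamma(\kappa)br$ yields $W(\omega)\le\Gamma(\kappa)W^*$.
\end{proof}

\end{document}
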